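# Sharp limits of data cloud wrapping for Gaussian data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *data cloud wrapper* (DCW) traces a data cloud in a given direction from two numbers per observation, a projection and a norm. We find the limits of all procedures that use only these numbers, for Gaussian data in $\mathbb R^p$ with known centers and covariance eigenvalues in a known interval $[1,\kappa]$. Put $\gamma=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$. For fixed $\kappa>1$ and $k\ge2$, and sample size $p^{k-2}\ll n\ll p^{k-1}$, the minimax relative error for the squared Mahalanobis distance tends to $1/\cosh k\gamma$. If $\kappa\ge2$, an error $\epsilon\to0$ takes $(p/\ell)^{(1+o(1))\ell}$ observations, provided $\ell=\gamma^{-1}\log(1/\epsilon)=o(p)$. With complete observations, $p+O(\epsilon^{-2})$ suffice. For two equally likely classes with a common covariance and fixed Bayes error $\Phi(-\Delta)$, the minimax misclassification probability tends to $\Phi(-\Delta\tanh k\gamma)$ when $p^k\ll n\ll p^{k+1}$. The lower bounds cover the DCW with its center and scales at their population values, as well as nearest neighbor and radial kernel density rules. An explicit wrapper with exponential weights attains them.

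## 1 Introduction

We study how far the *data cloud wrapper* of [Anonymous(2015)], and the *geometric learning algorithm* built on it, can be improved. The DCW projects the observations in one direction and reweights the projections using the lengths of the orthogonal components. This gives a contour of the cloud, a data depth and a classifier. The method is fast, and is described in that paper as free of the curse of dimensionality. Its weights are one choice among many, so we ask what the best use of the same information achieves.

There are two parts to the answer. First, the information itself is subject to a curse of dimensionality. Even for Gaussian data with known centers and a fixed condition number $\kappa>1$, no polynomial sample size lets such a procedure recover the contours, or attain the Bayes error, uniformly over the model. Second, the loss in this model can be computed exactly. The minimax error falls in steps as the sample size passes the integer powers of the dimension, and a new choice of weights attains every step.

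Section 2 defines the procedures and discusses earlier work. Section 3 constructs the example behind all our lower bounds, a cloud whose features are correlated along cycles. We treat contours and depth in Section 4 and classification in Section 5, and give some caveats in Section 6. Complete proofs are in the supplementary material at the end.

## 2 Projection quantiles and wrappers

We write $a\ll b$ for $a/b\to0$ as $p\to\infty$, and $\Phi$ for the standard normal distribution function. Given centered observations $X_1,\dots,X_n$ and a unit vector $v$, the *pairs in direction $v$* are
$$(Y_i,W_i)=\big(\langle X_i,v\rangle,\ \|X_i\|^2\big),\qquad i=1,\dots,n.$$
A **wrapper** is any measurable, possibly randomized, function of $v$ and these pairs. We place no limit on its computation.

The projection quantile of [Mukhopadhyay and Chatterjee(2011)] is $tv$, where $t$ is a quantile of the $Y_i$. The DCW also uses the norms $\sqrt{W_i}$, the orthogonal norms $\sqrt{W_i-Y_i^2}$, and the distances
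$$\|X_i-tv\|=(W_i-2tY_i+t^2)^{1/2}.\tag{1}$$
Hence it is a wrapper for all values of its tuning parameters, and so is the DCW depth of a given point on the ray through $v$. By (1), so is any function of the distances from that point to the observations.

The DCW is applied after coordinatewise centering and scaling. We take the center and scales at their population values. Every covariance matrix in our lower bounds has all diagonal entries equal to $(\kappa+1)/2$, so scaling only multiplies the data by a known constant.

Let $\mathcal S_\kappa$ be the set of covariance matrices with eigenvalues in $[1,\kappa]$, where $\kappa>1$. With $T_k$ the Chebyshev polynomial of degree $k$, define
$$\gamma=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad \varepsilon_k=\frac1{\cosh k\gamma},\qquad q_k(\lambda)=\varepsilon_k\,T_k\!\left(\frac{\kappa+1-2\lambda}{\kappa-1}\right).$$
Since $\cosh\gamma=(\kappa+1)/(\kappa-1)$, we have $q_k(0)=1$. Also $|q_k|\le\varepsilon_k$ on $[1,\kappa]$.

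This polynomial is classical in the computation of $v^\top\Sigma^{-1}v$ from the moments $v^\top\Sigma^jv$; see [Golub and Meurant(2010)]. Pairing polynomial approximation with moment matching is a standard route to minimax bounds [Lepski et al.(1999)]. The closest statistical use we know is [Kong and Valiant(2018)], who estimate explained variance in this way from fewer than $p$ complete observations. Here it is the reduction to pairs that hides the higher moments, and it does so even when $n$ is far larger than $p$.

Transitions at powers of the dimension are known for kernel regression [Ghorbani et al.(2021)] and kernel two-sample tests [Yan and Zhang(2022)]. Those results analyze particular procedures, whereas our lower bounds hold for every function of the pairs. The first step of our classification result has the constant $\tanh\gamma=2\sqrt\kappa/(\kappa+1)$, which [Bickel and Levina(2004)] obtained for naive Bayes. We know of no earlier minimax analysis of these two problems over all wrappers.

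## 3 The cyclic cloud

Fix $k\ge1$. Let $J$ be the cyclic shift on $\mathbb R^{2k}$, with standard basis $\delta_0,\dots,\delta_{2k-1}$, and put
$$C=\frac{\kappa+1}2I-\frac{\kappa-1}4(J+J^{-1}).$$
Let $m=\lfloor p/(2k)\rfloor$. The *cyclic cloud* is $N(0,\Sigma_*)$, where $\Sigma_*$ is block diagonal, with $m$ copies of $C$ followed by $\frac{\kappa+1}2I_{p-2km}$. The idea of hiding a coordinate at the far end of a chain comes from lower bounds for gradient methods [Nesterov(2004)].

The distinct eigenvalues of $C$ and their spectral projections are
$$\lambda_l=\frac{\kappa+1}2-\frac{\kappa-1}2\cos\frac{\pi l}k,\qquad (\Pi_l)_{ij}=a_l\cos\frac{\pi l(i-j)}k,\qquad 0\le l\le k,$$
where $a_0=a_k=1/(2k)$ and the other $a_l$ equal $1/k$. Thus $\Sigma_*\in\mathcal S_\kappa$. Coordinates $0$ and $k$ are $k$ steps apart on the cycle, so
$$\sum_l(-1)^la_l\lambda_l^j=(C^j)_{0k}=0,\qquad 0\le j<k.\tag{2}$$
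Apply (2) to the polynomial $(1-q_k(\lambda))/\lambda$, and use $q_k(\lambda_l)=(-1)^l\varepsilon_k$. With $\omega=\sum_la_l/\lambda_l\le1$, we get
$$(C^{-1})_{ii}=\omega,\qquad (C^{-1})_{0k}=\sum_l\frac{(-1)^la_l}{\lambda_l}=\omega\varepsilon_k.\tag{3}$$
So opposite coordinates of a cycle have a partial correlation of size $\varepsilon_k$. The next theorem shows that a wrapper can hardly detect it.

The *spectral weights* of a unit vector $v$ are the squared lengths of its projections on the eigenspaces of $\Sigma_*$. They form a probability vector $w$, and we write $w_l$ for the weight at $\lambda_l$. The law $L_w$ of one pair in direction $v$ depends on $v$ only through $w$. Let $H(P,Q)=\|\sqrt{dP}-\sqrt{dQ}\|_2$ denote the Hellinger distance.

**Theorem 3.1** *Let $m\ge2$. Suppose that two vectors of spectral weights satisfy $w'_l-w_l=\eta(-1)^la_l$ for $0\le l\le k$, with $\eta\neq 0$. Put $w(\theta)=(1-\theta)w+\theta w'$. Then*
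$$H(L_w,L_{w'})\le\frac{|\eta|\sqrt\kappa}4\left(\frac2{m-1}\right)^{(k-1)/2}\int_0^1\frac{d\theta}{\sqrt{w_0(\theta)w_1(\theta)}}.$$

The proof represents the derivative of $L_{w(\theta)}$ exactly by a product of $k+1$ independent variables. There is no remainder term, which allows $k$ to grow in proportion to $p$.

## 4 Data depth using an optimal wrapper

Let the observations be independent $N(0,\Sigma)$, and put $M=v^\top\Sigma^{-1}v$. The density contour of Mahalanobis radius $c$ meets the ray through $v$ at distance $c/\sqrt M$, and the Mahalanobis depth of $tv$ is $1/(1+t^2M)$. Tracing the cloud in direction $v$ therefore amounts to estimating $M$. Define
$$R(n,p,\kappa)=\inf_{\text{wrappers }\hat M}\ \sup_{\Sigma\in\mathcal S_\kappa,\ \|v\|=1}\mathbb E\left|\frac{\hat M}M-1\right|.$$

We construct a wrapper for each $k\ge2$. For $j=1,\dots,k-1$, set
$$\tau_j=\frac j{\kappa\sqrt{kp}},\qquad \hat g_j=\min\left\{\kappa,\ \frac{\sum_iY_i^2e^{-\tau_jW_i/2}}{\sum_ie^{-\tau_jW_i/2}}\right\}.$$
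Define constants $c_0,\dots,c_{k-1}$ by the partial fraction expansion
$$r(\lambda):=\frac1\lambda\left(1-\frac{q_k(\lambda)}{\prod_{j=1}^{k-1}(1+\tau_j\lambda)}\right)=c_0+\sum_{j=1}^{k-1}\frac{c_j\lambda}{1+\tau_j\lambda}.\tag{4}$$
The expansion exists because $r$ is bounded at infinity and its only poles are simple ones at the points $-1/\tau_j$. Our wrapper is
$$\hat M_k=c_0+\sum_{j=1}^{k-1}c_j\hat g_j.$$
Given the constants, it takes $O(n(p+k))$ operations.

**Theorem 4.1** *For $\kappa>1$, $k\ge2$, $p\ge8k$ and $n\ge1$,*
$$1-2k\sqrt{\kappa n}\left(\frac{8k}p\right)^{(k-1)/2}\ \le\ \frac{R(n,p,\kappa)}{\varepsilon_k}\ \le\ 1+\left(\frac{56\kappa}{\kappa-1}\right)^k\frac{(p/k)^{(k-2)/2}}{\sqrt n}.$$
*The upper bound holds for $\hat M_k$.*

Let $N(p,\kappa,\epsilon)$ be the least $n$ with $R(n,p,\kappa)\le\epsilon$.

**Corollary 4.2** *As $p\to\infty$, the following hold.*

1. *If $\kappa>1$ and $k\ge2$ are fixed and $p^{k-2}\ll n\ll p^{k-1}$, then $R(n,p,\kappa)\to1/\cosh k\gamma$.*
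2. *Let $\kappa\ge2$ and $\epsilon$ vary with $p$ so that $\epsilon\to0$ and $\ell:=\gamma^{-1}\log(1/\epsilon)=o(p)$. Then*
$$\log N(p,\kappa,\epsilon)=(1+o(1))\,\ell\log(p/\ell).$$
3. *If $\kappa=p^3$ and $n\le2^{p/20}$, then $R(n,p,\kappa)\to1$, the risk of the constant estimate $0$.*

In part 2, $\ell$ has order $\sqrt\kappa\log(1/\epsilon)$. For comparison, with complete observations and $n>p+3$, let $S=\sum_iX_iX_i^\top$. Then $M/(v^\top S^{-1}v)$ is $\chi^2_{n-p+1}$ [Muirhead(1982), Section 3.2]. Hence $(n-p-1)v^\top S^{-1}v$ has expected relative error at most $\sqrt{2/(n-p-3)}$, whatever $\kappa$ is.

Note also that $(1-q_2(\lambda))/\lambda$ is affine in $\lambda$. An affine function of $n^{-1}\sum_iY_i^2$ therefore has limiting worst-case risk $\varepsilon_2$. So for fixed $\kappa$ and $1\ll n\ll p$, the orthogonal norms that distinguish the DCW from the projection quantile do not lower the limiting minimax risk.

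## 5 Limits of geometric classification

Consider two classes $N(\mu,\Sigma)$ and $N(-\mu,\Sigma)$ with known $\mu$, and $n$ independent training observations from each. A new point $x$ is drawn from $N(y\mu,\Sigma)$, with label $y$ uniform on $\{\pm1\}$. If $\mu^\top\Sigma^{-1}\mu=\Delta^2$, the Bayes error is $\Phi(-\Delta)$.

For $\sigma=\pm1$, center the observations of class $\sigma$ at $\sigma\mu$ and form their pairs in the direction of $x-\sigma\mu$. A **wrapper classifier** is any measurable, possibly randomized, function of $x$, $\mu$ and these $2n$ pairs. This includes the geometric learning algorithm and any other way of combining the two DCW depths of $x$. By (1), it also includes Euclidean nearest neighbor and radial kernel density rules.

Let $\mathcal E(n,p)$ be the infimum, over wrapper classifiers, of the largest misclassification probability over $\Sigma\in\mathcal S_\kappa$ and $\mu^\top\Sigma^{-1}\mu=\Delta^2$.

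For $k\ge2$, our *rule of order $k$* computes $\hat M_k$ from the pairs of each class $\sigma$, multiplies it by $\|x-\sigma\mu\|^2$, and selects the class with the smaller product. The rule of order $1$ selects the nearer center.

**Theorem 5.1** *Fix $\kappa>1$, $\Delta>0$ and $k\ge1$, and let $p\to\infty$.*

1. *If $n\ll p^{k+1}$, then $\liminf\mathcal E(n,p)\ge\Phi(-\Delta\tanh k\gamma)$.*
2. *If $k=1$ or $n\gg p^k$, the rule of order $k$ has worst-case error at most $\Phi(-\Delta\tanh k\gamma)+o(1)$.*

*For classifiers that use only the pairs and the distances $\|x\pm\mu\|$, the bound in part 1 holds at the single model $\Sigma=\Sigma_*$ with $\mu$ along the first coordinate axis.*

The last statement applies to the geometric learning algorithm. Its tuning parameters may be any nonrandom sequence, even one chosen with knowledge of the model.

Table 1 illustrates the theorem. Linear discriminant analysis reaches the Bayes error as soon as $n\gg p$, since the sample covariance is then consistent in operator norm. In contrast, while $n\ll p^2$, no wrapper classifier has a smaller limiting worst-case error than the nearer-center rule.

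| Sample size | Limit of $\mathcal E(n,p)$ |
|---|---|
| $n\ll p^2$ | 0.276 |
| $p^2\ll n\ll p^3$ | 0.126 |
| $p^3\ll n\ll p^4$ | 0.053 |
| $p^4\ll n\ll p^5$ | 0.023 |

Table 1: The limits in Theorem 5.1 for $\kappa=100$ and $\Delta=3$. The Bayes error is 0.0013.

The gap can be made extreme. Given an exponent $a$, take $k\ge a$, then $\Delta$ large, then $\kappa$ large. The Bayes error is then as close to $0$ as we wish, while $\liminf\mathcal E(n,p)$ is as close to $1/2$ as we wish for all $n\le p^a$.

## 6 Conclusions and future directions

Better weights cannot remove the curse of dimensionality from the DCW. To pass our bounds, a procedure must use more of each observation than one projection and one norm.

The lower bounds extend to any family of distributions containing our Gaussian examples. The upper bounds use Gaussianity, known centers and known spectral bounds. We have not treated centers or scales estimated from the sample, or tuning by cross-validation, since these steps read more than the pairs. The exact limits when $n$ is proportional to an integer power of $p$ also remain open.

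## References

[Anonymous(2015)] Anonymous. Data geometric supervised learning. Submitted to AISTATS, 2015.

[Bickel and Levina(2004)] P. Bickel and E. Levina. Some theory for Fisher's linear discriminant function, 'naive Bayes', and some alternatives when there are many more variables than observations. *Bernoulli*, 10, 2004.

[Ghorbani et al.(2021)] B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 49, 2021.

[Golub and Meurant(2010)] G. Golub and G. Meurant. *Matrices, Moments and Quadrature with Applications.* Princeton University Press, 2010.

[Kong and Valiant(2018)] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. arXiv:1805.01626, 2018.

[Lepski et al.(1999)] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113, 1999.

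[Muirhead(1982)] R. Muirhead. *Aspects of Multivariate Statistical Theory.* Wiley, 1982.

[Mukhopadhyay and Chatterjee(2011)] N. Mukhopadhyay and S. Chatterjee. High dimensional data analysis using multivariate generalized spatial quantiles. *J. Mult. Anal.*, 102, 2011.

[Nesterov(2004)] Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

[Yan and Zhang(2022)] J. Yan and X. Zhang. Kernel two-sample tests in high dimension: interplay between moment discrepancy and dimension-and-sample orders. arXiv:2201.00073, 2022.

## Supplementary material

We use three standard facts. Total variation distance is at most $H$. The square $H^2$ is subadditive over product measures. Finally, $H$ is the supremum of the Hellinger distances induced on finite measurable partitions.

### A Proof of Theorem 3.1

We may assume that the integral is finite. For each distinct eigenvalue $\lambda$ of $\Sigma_*$, of multiplicity $\nu_\lambda+1$, take $\xi_\lambda\sim N(0,\lambda)$ and $V_\lambda\sim\chi^2_{\nu_\lambda}$, all independent. Aligning one axis in each eigenspace with the projection of the direction shows that $L_{w(\theta)}$ is the law of
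$$Y_\theta=\sum_\lambda\sqrt{w_\lambda(\theta)}\,\xi_\lambda,\qquad W=\sum_\lambda(\xi_\lambda^2+\lambda V_\lambda).$$
We abbreviate the subscript $\lambda_l$ to $l$, and note that $\nu_l\ge m-1$. With $\zeta=2it$, the characteristic function is
$$\varphi_\theta(s,t)=\mathbb Ee^{isY_\theta+itW}=\prod_\lambda(1-\zeta\lambda)^{-(\nu_\lambda+1)/2}\cdot\exp\left(-\frac{s^2}2\sum_\lambda\frac{w_\lambda(\theta)\lambda}{1-\zeta\lambda}\right).$$
The weights at $\lambda_0,\dots,\lambda_k$ have constant sum by (2), so the weight at the one possible further eigenvalue is constant. Therefore
$$\partial_\theta\varphi_\theta=-\frac{s^2\eta}2F(\zeta)\varphi_\theta,\qquad F(\zeta)=\sum_{l=0}^k\frac{(-1)^la_l\lambda_l}{1-\zeta\lambda_l}.$$

*Factoring $F$.* By (2), $F$ vanishes to order at least $k-1$ at zero. By (2) and (3), $F(\zeta)=-\omega\varepsilon_k\zeta^{-2}+O(\zeta^{-3})$ at infinity. So the polynomial $F(\zeta)\prod_l(1-\zeta\lambda_l)$ has degree $k-1$ and is divisible by $\zeta^{k-1}$. Comparing leading terms gives
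$$F(\zeta)=(-1)^k\omega\varepsilon_k\,\frac{\lambda_0}{1-\zeta\lambda_0}\,\frac{\lambda_1}{1-\zeta\lambda_1}\prod_{l=2}^k\frac{\zeta\lambda_l}{1-\zeta\lambda_l}.\tag{5}$$

*Representing the derivative.* For real $u$, the Gaussian and gamma integrals give
$$\frac{\mathbb E[\xi_le^{iu\xi_l+it\xi_l^2}]}{\mathbb Ee^{iu\xi_l+it\xi_l^2}}=\frac{iu\lambda_l}{1-\zeta\lambda_l},\qquad \frac{\mathbb E[(V_l/\nu_l-1)e^{it\lambda_lV_l}]}{\mathbb Ee^{it\lambda_lV_l}}=\frac{\zeta\lambda_l}{1-\zeta\lambda_l}.$$
For $0<\theta<1$, the weights $w_0(\theta)$ and $w_1(\theta)$ are positive because $\eta\ne0$. Define
$$S_\theta=\frac{(-1)^k\eta\omega\varepsilon_k}2\,\frac{\xi_0\xi_1}{\sqrt{w_0(\theta)w_1(\theta)}}\prod_{l=2}^k\left(\frac{V_l}{\nu_l}-1\right).$$
Independence and (5) yield $\partial_\theta\varphi_\theta=\mathbb E[S_\theta e^{isY_\theta+itW}]$. Since $\omega\varepsilon_k\le1$, $\lambda_0\lambda_1\le\kappa$ and $\operatorname{Var}(V_l/\nu_l)=2/\nu_l$,
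$$\|S_\theta\|_2\le\frac{|\eta|\sqrt\kappa}{2\sqrt{w_0(\theta)w_1(\theta)}}\left(\frac2{m-1}\right)^{(k-1)/2}.\tag{6}$$
This is integrable in $\theta$. Uniqueness of Fourier transforms of finite signed measures now shows that, for every Borel set $A$,
$$L_{w(\theta)}(A)=L_w(A)+\int_0^\theta\mathbb E\big[S_u\mathbf 1\{(Y_u,W)\in A\}\big]\,du.$$

*Bounding the distance.* Take a finite partition $(A_j)$ and put $\pi_j(\theta)=L_{w(\theta)}(A_j)$. These functions are absolutely continuous. By Cauchy–Schwarz, for almost every $\theta$,
$$\pi_j'(\theta)^2\le\pi_j(\theta)\,\mathbb E\big[S_\theta^2\mathbf 1\{(Y_\theta,W)\in A_j\}\big].$$
For each $h>0$, the curve $(\sqrt{\pi_j(\theta)+h})_j$ thus has Euclidean speed at most $\|S_\theta\|_2/2$. Integrate in $\theta$, let $h\to0$, and take the supremum over partitions. This gives $H(L_w,L_{w'})\le\frac12\int_0^1\|S_\theta\|_2\,d\theta$, and (6) completes the proof. ∎

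### B Proof of Theorem 4.1

**Lower bound.** In the first block of $\Sigma_*$, take $v_\pm=(\delta_0\pm\delta_k)/\sqrt2$. Their spectral weights are $w_l^\pm=a_l(1\pm(-1)^l)$. By (3),
$$M_\pm:=v_\pm^\top\Sigma_*^{-1}v_\pm=\omega(1\pm\varepsilon_k).$$
Reversing the sign of coordinate $k$ turns $(\Sigma_*,v_-)$ into $(\Sigma_*',v_+)$, where $\Sigma_*'$ has the same spectrum and diagonal as $\Sigma_*$. We thus have two models with the same direction $v_+$, targets $M_\pm$, and pair laws $L_{w^\pm}$.

Apply Theorem 3.1 with $w=w^-$, $w'=w^+$ and $\eta=2$. Here $w_0(\theta)=\theta/k$ and $w_1(\theta)=2(1-\theta)/k$, so the integral equals $\pi k/\sqrt2$. Also $m-1\ge p/(4k)$, because $p\ge8k$. The total variation distance $d$ between the two laws of the $n$ pairs therefore satisfies
$$d\le2k\sqrt{\kappa n}\,(8k/p)^{(k-1)/2}.$$
For any wrapper, $|\hat M-M_+|+|\hat M-M_-|\ge M_+-M_-$. Integrating against the common part of the two laws gives
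$$\max_\pm\mathbb E_\pm\left|\frac{\hat M}{M_\pm}-1\right|\ge\frac{\mathbb E_+|\hat M-M_+|+\mathbb E_-|\hat M-M_-|}{M_++M_-}\ge\varepsilon_k(1-d).$$

**Upper bound.** Fix $\Sigma\in\mathcal S_\kappa$ and $v$. Tilting $N(0,\Sigma)$ by $e^{-\tau W/2}$ gives $N(0,\Sigma(I+\tau\Sigma)^{-1})$. Under this law, $Y$ has variance
$$g(\tau)=v^\top\Sigma(I+\tau\Sigma)^{-1}v\le\kappa.$$
By (4), $v^\top r(\Sigma)v=c_0+\sum_jc_jg(\tau_j)$. Also by (4),
$$|\lambda r(\lambda)-1|\le\varepsilon_k\quad\text{on }[1,\kappa].\tag{7}$$
Hence $|v^\top r(\Sigma)v-M|\le\varepsilon_kM$. Put $b=\kappa/(\kappa-1)$. Since $M\ge1/\kappa$, it remains to prove
$$\mathbb E\big|\hat M_k-v^\top r(\Sigma)v\big|\le\frac{\varepsilon_k}\kappa(56b)^k\frac{(p/k)^{(k-2)/2}}{\sqrt n}.\tag{8}$$

*Sampling error.* Fix $j$, and write $\tau=\tau_j$, $g=g(\tau)$ and $\rho_i=e^{-\tau W_i/2}/\mathbb Ee^{-\tau W/2}$. Taking the product over the eigenvalues of $\Sigma$ with multiplicity,
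$$\mathbb E\rho_i^2=\prod_\lambda\frac{1+\tau\lambda}{\sqrt{1+2\tau\lambda}}\le(1+\tau^2\kappa^2)^{p/2}\le e^{k/2}.$$
Let $A=n^{-1}\sum_i\rho_i(Y_i^2-g)$ and $B=n^{-1}\sum_i\rho_i$. Then $\mathbb EA=0$ and $\mathbb EB=1$. With $\tilde g=g(2\tau)\in[0,g]$,
$$n\,\mathbb EA^2=(3\tilde g^2-2g\tilde g+g^2)\,\mathbb E\rho_i^2\le2\kappa^2e^{k/2},\qquad n\operatorname{Var}B\le e^{k/2}.$$
The error $D=|\hat g_j-g|$ is at most $\kappa$ and at most $|A|/B$. So $D=DB+D(1-B)\le|A|+\kappa|1-B|$, and
$$\mathbb E|\hat g_j-g(\tau_j)|\le3\kappa e^{k/4}/\sqrt n.\tag{9}$$

*Coefficients.* Multiplying (4) by $1+\tau_j\lambda$ and setting $\lambda=-1/\tau_j$ gives
$$|c_j|=\tau_j^2\,|q_k(-1/\tau_j)|\,\frac{j^{k-2}}{(j-1)!\,(k-1-j)!}.$$
Since $\kappa\tau_j\le1$, the argument of $T_k$ in $q_k(-1/\tau_j)$ lies between $1$ and $4b/(\kappa\tau_j)$. Using $T_k(t)\le2^{k-1}t^k$ for $t\ge1$,
$$|c_j|\le\frac{\varepsilon_k(8b)^k}{2\kappa^2}\,\frac{(kp)^{(k-2)/2}}{(j-1)!\,(k-1-j)!}.$$
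The binomial theorem and $k^{k-2}/(k-2)!\le e^k$ give
$$\sum_{j=1}^{k-1}|c_j|\le\frac{\varepsilon_k}{8\kappa^2}(16eb)^k(p/k)^{(k-2)/2}.$$
Together with (9) and $16e^{5/4}<56$, this proves (8). ∎

### C Proof of Corollary 4.2

Part 1 is immediate from Theorem 4.1.

For part 2, use $e^{-k\gamma}\le\varepsilon_k\le2e^{-k\gamma}$, and $2\le\gamma\sqrt\kappa\le3$ for $\kappa\ge2$. In particular $\ell\to\infty$, and eventually $\kappa\le\ell^2$.

With $k=\lfloor\gamma^{-1}\log(1/(2\epsilon))\rfloor$ we have $\varepsilon_k\ge2\epsilon$, so $R\le\epsilon$ forces
$$n\ge\frac{(p/(8k))^{k-1}}{16k^2\kappa}.$$
With $k=\lceil\gamma^{-1}\log(4/\epsilon)\rceil$ we have $\varepsilon_k\le\epsilon/2$, so $R\le\epsilon$ once
$$n\ge112^{2k}(p/k)^{k-2}.$$
Both choices satisfy $k\sim\ell=o(p)$, so Theorem 4.1 applies for large $p$. Both thresholds have logarithm $(1+o(1))\ell\log(p/\ell)$.

For part 3, take $k=\lfloor p/32\rfloor$. Then $k\gamma\to0$, so $\varepsilon_k\to1$. The term subtracted in the lower bound is at most $2kp^{3/2}2^{p/40}2^{1-k}$, which tends to zero. The estimate $0$ shows that $R\le1$. ∎

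### D Proof of Theorem 5.1

**Part 1.** Write a vector of $\mathbb R^p$ as $(Z,x^\circ)$. Here $Z$ is the $2k\times m$ matrix whose columns are its blocks, with rows indexed from $0$, and $x^\circ$ holds the fewer than $2k$ remaining coordinates.

Let $\mu$ have the single nonzero entry $\beta=\Delta/\sqrt\omega$, in row $0$ of the first column. By (3), $\mu^\top\Sigma_*^{-1}\mu=\Delta^2$. Draw $\tilde x=(Z,x^\circ)$ from $N(y\mu,\Sigma_*)$. Let $z$ be the first column of $Z$, let $z_{-k}$ be $z$ without its entry $z_k$, and put $G=ZZ^\top$. We show that, asymptotically, a wrapper classifier can learn about $y$ only through $z_{-k}$.

*Step 1: the new point.* Consider the compact group of orthogonal maps that act separately on each row of $Z$, fix $\mu$, and leave $x^\circ$ unchanged. Draw $U$ uniformly from this group, independently of everything else, and put $\Sigma=U\Sigma_*U^\top$. Then $\Sigma\in\mathcal S_\kappa$ and $\mu^\top\Sigma^{-1}\mu=\Delta^2$. Each row has covariance $\frac{\kappa+1}2I_m$ under $\Sigma_*$, so $\Sigma$ has the same diagonal as $\Sigma_*$. It suffices to bound the error averaged over $U$.

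Generate all data under $\Sigma_*$ and then apply $U$. This leaves the training pairs unchanged. Given $y$, $\tilde x$ and the pairs, the point $x=U\tilde x$ is uniform on the orbit of $\tilde x$. That orbit is determined by $z_0$, the diagonal of $G$, and $x^\circ$.

*Step 2: the training pairs.* Given $(y,\tilde x)$, the pairs are independent, and those of class $\sigma$ have law $L_{w^\sigma}$. The vector $w^\sigma$ is obtained by placing mass
$$\operatorname{tr}(\Pi_lG)-2\sigma\beta(\Pi_lz)_0+\beta^2a_l\tag{10}$$
at each $\lambda_l$, adding mass $\|x^\circ\|^2$ at $(\kappa+1)/2$, and dividing by
$$\|\tilde x-\sigma\mu\|^2=\operatorname{tr}G-2\sigma\beta z_0+\beta^2+\|x^\circ\|^2.$$
Regard these as functions of $(z,G,x^\circ)$. The variable $z_k$ enters only through the term $-2\sigma\beta z_k(-1)^la_l$ of (10). Define $\bar w^\sigma$ by deleting this term. Its entries still sum to one by (2), and it is a function of $(z_{-k},G,x^\circ)$.

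By the law of large numbers, $G/m\to C$ in probability. So $w_l^\sigma$ and $\bar w_l^\sigma$ both converge in probability to $\operatorname{tr}(\Pi_lC)/\operatorname{tr}C>0$. With probability tending to one, $\bar w^\sigma$ is therefore a probability vector, and the integral in Theorem 3.1 is bounded by a constant. That theorem applies with
$$\eta=-2\sigma\beta z_k/\|\tilde x-\sigma\mu\|^2=O_P(1/p),$$
and gives $H(L_{\bar w^\sigma},L_{w^\sigma})=O_P(p^{-(k+1)/2})$.

Now draw the pairs from $L_{\bar w^\sigma}$ instead, using a fixed law whenever this is undefined. Since $n\ll p^{k+1}$, the conditional total variation distance between the old and new laws of the $2n$ pairs tends to zero in probability. Being bounded, it also tends to zero in mean, so the error changes by $o(1)$.

After this change, all that the classifier sees is generated from $(z_{-k},G,x^\circ)$ by a Markov kernel that does not involve $y$. Extend this kernel by a fixed law to any arguments at which it is undefined.

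*Step 3: the Gram matrix.* We have $G=zz^\top+G'$, where $G'$ is Wishart with $m-1$ degrees of freedom and scale $C$, and is independent of $(y,z,x^\circ)$. For large $m$, its density on positive definite matrices is
$$f(A)\propto(\det A)^{(m-2k-2)/2}\exp\left(-\tfrac12\operatorname{tr}(C^{-1}A)\right).$$
For fixed $z$,
$$\Lambda:=\frac{f(G'-zz^\top)}{f(G')}=\big(1-z^\top G'^{-1}z\big)_+^{(m-2k-2)/2}\exp\left(\tfrac12z^\top C^{-1}z\right).$$
Since $mG'^{-1}\to C^{-1}$ in probability, $\Lambda\to1$ in probability. The total variation distance between $G'+zz^\top$ and $G'$ is $\mathbb E(1-\Lambda)_+$, which tends to zero. The law of $z$ does not depend on $p$. By dominated convergence, replacing $G$ by $G'$ in the kernel changes the error by $o(1)$.

*Step 4: the remaining problem.* The pair $(G',x^\circ)$ is independent of $(y,z_{-k})$. So the error is now at least the Bayes error for predicting $y$ from $z_{-k}\sim N(y\beta\delta_0,C_{-k})$, where $C_{-k}$ omits row and column $k$. The Schur complement formula and (3) give
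$$(C_{-k}^{-1})_{00}=(C^{-1})_{00}-\frac{(C^{-1})_{0k}^2}{(C^{-1})_{kk}}=\omega(1-\varepsilon_k^2)=\omega\tanh^2k\gamma.$$
This Bayes error is $\Phi(-\beta\sqrt\omega\tanh k\gamma)=\Phi(-\Delta\tanh k\gamma)$, which proves part 1.

A classifier using only the pairs and $\|x\pm\mu\|$ has the same error for every $U$. Its bound therefore holds at $U=I$, which proves the last statement of the theorem.

**Part 2.** For $k\ge2$, let $\hat Q_\sigma$ be the product that the rule computes for class $\sigma$. Apply (8) conditionally on $x$, and use $\mathbb E\|x-\sigma\mu\|^2\le\kappa(p+4\Delta^2)$. Uniformly over the model,
$$\mathbb E\big|\hat Q_--\hat Q_+-4\mu^\top r(\Sigma)x\big|=O(p^{k/2}/\sqrt n)=o(1).\tag{11}$$
For $k=1$, put $r\equiv2/(\kappa+1)$. Then (7) still holds, and the rule is exactly the sign of $\mu^\top r(\Sigma)x$.

In either case, put $u=\Sigma^{-1/2}\mu$ and $u'=\Sigma r(\Sigma)u$. Then
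$$y\,\mu^\top r(\Sigma)x\sim N\big(\langle u,u'\rangle,\|u'\|^2\big).$$
We have $\|u\|=\Delta$, and (7) gives $\|u'-u\|\le\varepsilon_k\Delta$. Hence
$$2\langle u,u'\rangle\ge\|u'\|^2+(1-\varepsilon_k^2)\Delta^2\ge2\|u'\|\,\Delta\tanh k\gamma.$$
So the sign of $\mu^\top r(\Sigma)x$ errs with probability at most $\Phi(-\Delta\tanh k\gamma)$. Finally, $\|u'\|\ge(1-\varepsilon_k)\Delta$, so the normal variable above has a uniformly bounded density. By Markov's inequality, the perturbation in (11) changes the error by $o(1)$, uniformly over the model. ∎
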